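\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{alg}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Mirr}{Mirr}

\title[A short proof for quasar convex mirror descent]{A Short Convergence Proof for Adaptive Mirror Descent on Quasar Convex Problems With Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of Alkousa's convergence theorem for adaptive mirror descent with a non-smooth quasar convex objective and convex functional constraints. The Cauchy--Schwarz inequality in the plane shows that a single product grows by a fixed amount at every step until an approximate solution is met. This replaces the mirror descent lemma, the summation by parts and the square-root sum inequality of the usual analysis. The proof is valid for every accuracy and keeps the algorithm and its iteration bound unchanged.
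\end{abstract}

\maketitle

\section{Introduction}

Non-smooth problems with functional constraints can be solved by switching between subgradients of the objective and subgradients of a violated constraint. This scheme is due to Polyak \cite{Polyak}, and its mirror descent form to Nemirovsky and Yudin \cite{NY}. For convex problems, adaptive step sizes and stopping rules were studied in \cite{Bayandina,BDGST}, and variants for many constraints in \cite{SASB}.

Quasar convex functions, which appeared in \cite{HMR} and received their name in \cite{HSS}, satisfy a weakened subgradient inequality in the direction of one minimizer. Alkousa \cite{Alkousa} analyzed two groups of switching methods for such objectives. The main result, \cite[Theorem 3.1]{Alkousa}, states that the method with step sizes $h_k=\Theta_0(\sum_{i\le k}M_i^2)^{-1/2}$, where $M_i$ is the norm of the $i$-th subgradient, has found an $\varepsilon$-solution when its adaptive stopping rule is met. The method is attributed there to Viscarra et al.\ (reference [36] of \cite{Alkousa}, which we have not seen).

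The proof in \cite{Alkousa} follows the standard analysis of such step sizes \cite{Bayandina,DHS,OP}, which has three ingredients:
\begin{enumerate}
\item[(a)] the one-step mirror descent lemma, with error term $h_k^2M_k^2/2$;
\item[(b)] a summation by parts for the Bregman terms weighted by $1/h_k$;
\item[(c)] the inequality $\sum_k M_k^2(\sum_{i\le k}M_i^2)^{-1/2}\le 2(\sum_k M_k^2)^{1/2}$ of \cite{ACG}.
\end{enumerate}
The most compact version that we know, given for the Euclidean case in \cite[Appendix E.2]{OW}, proves (c) in one line but still uses all three. The proof in \cite{Alkousa} also needs a lower bound on the number of productive steps. That part is argued only for small $\varepsilon$, and it substitutes an upper bound for the actual stopping index (between (3.14) and (3.15) there).

In this paper, we replace (a), (b) and (c) by one inequality, Lemma \ref{lem}. The observation behind it is that $\Theta_0/h_k$ is the Euclidean length of the vector $(\Theta_0/h_{k-1},M_k)$. Hence one application of the Cauchy--Schwarz inequality accounts both for the move of the iterate and for the change of the step size. No error term arises, so there are no error sums to estimate, and productive steps need not be counted.

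The regret bound implied by Lemma \ref{lem} is known (see, e.g., \cite{Bayandina}); our contribution is its derivation. For other potential-function arguments see \cite{BG} and, for adaptive methods, \cite{FRS}. The concluding contradiction, which assumes that every step has a margin, is classical for switching methods \cite[Sect.~3.2]{Nesterov} and for the perceptron \cite{Novikoff}.

The paper has three main sections. Sect.~\ref{sec:fund} contains the setting and the lemma. Sect.~\ref{sec:I} proves the main theorem and then turns to its variants; the stochastic variant is false as stated in \cite{Alkousa}, and we prove a substitute. Sect.~\ref{sec:II} covers the deterministic methods of the second group. The proof of the main theorem is complete at the end of Subsect.~\ref{sec:main}.

\section{Fundamentals}\label{sec:fund}

We use the setting of \cite{Alkousa}. Let $Q$ be a closed convex subset of a finite-dimensional normed space $(\mathbf E,\|\cdot\|)$ with dual $(\mathbf E^*,\|\cdot\|_*)$. Fix a differentiable, $1$-strongly convex prox-function $d$ on $Q$, and put
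\begin{align*}
V(y,x)&=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\\
\Mirr_x(p)&=\arg\min_{u\in Q}\{\langle p,u\rangle+V(u,x)\}.
\end{align*}
We have
\begin{equation}\label{eq:V}
\tfrac12\|y-x\|^2\le V(y,x)\le\Theta_0^2\qquad\forall x,y\in Q.
\end{equation}
The left inequality is strong convexity, and the right one is an assumption on the given constant $\Theta_0>0$. The symbols $\nabla f$ and $\nabla g$ stand for the subgradients supplied to the algorithm.

\begin{definition}[\cite{HMR,HSS}]
Let $\gamma\in(0,1]$. A function $f:Q\to\mathbb R$ is $\gamma$-quasar convex with respect to its minimizer $x_*$ if
\begin{equation}\label{eq:quasar}
\langle\nabla f(x),x-x_*\rangle\ge\gamma\bigl(f(x)-f(x_*)\bigr)\qquad\forall x\in Q.
\end{equation}
\end{definition}

\textbf{Problem setting.} Let $x_*$ be a solution of
\begin{equation}\label{eq:problem}
\min\{f(x):\ x\in Q,\ g(x)\le0\},
\end{equation}
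where $g$ is convex and $f$ is $\gamma$-quasar convex with respect to $x_*$. Both functions are Lipschitz continuous, which, as in \cite{Alkousa}, is understood to give
\begin{equation}\label{eq:Lip}
\|\nabla f(x)\|_*\le M_f,\qquad\|\nabla g(x)\|_*\le M_g\qquad\forall x\in Q,
\end{equation}
with $M_f,M_g>0$. Put $M=\max\{M_f,M_g\}$. An $\varepsilon$-solution is a point $x\in Q$ with $f(x)-f(x_*)\le\varepsilon$ and $g(x)\le\varepsilon$.

For $h>0$, the point $z=\Mirr_x(hp)$ satisfies the first-order optimality condition $\langle hp+\nabla d(z)-\nabla d(x),x_*-z\rangle\ge0$. By the definition of $V$ (the three-point identity of \cite{CT}), this reads
\begin{equation}\label{eq:opt}
\begin{split}
h\langle p,z-x_*\rangle&\le\langle\nabla d(z)-\nabla d(x),x_*-z\rangle\\
&=V(x_*,x)-V(x_*,z)-V(z,x).
\end{split}
\end{equation}
We measure the closeness of $x\in Q$ to $x_*$ by
\[
W(x):=2\Theta_0-\frac{V(x_*,x)}{\Theta_0}\in[\Theta_0,2\Theta_0].
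\]

\begin{lemma}\label{lem}
Let $x\in Q$, $p\in\mathbf E^*$, $s\ge0$ and $t=\sqrt{s^2+\|p\|_*^2}$. Let $z=\Mirr_x(\Theta_0p/t)$, with $z=x$ if $t=0$. Then
\[
sW(x)+\langle p,x-x_*\rangle\le tW(z).
\]
\end{lemma}

\begin{proof}
If $t=0$, both sides vanish. Otherwise,
\begin{align*}
sW(x)+\langle p,x-z\rangle
&\le t\sqrt{W(x)^2+\|x-z\|^2}\\
&\le t\bigl(W(x)+V(z,x)/\Theta_0\bigr)\\
&\le tW(z)-\langle p,z-x_*\rangle.
\end{align*}
The first line is the Cauchy--Schwarz inequality for the vectors $(s,\|p\|_*)$ and $(W(x),\|x-z\|)$. The second follows by squaring, since $\|x-z\|^2\le2V(z,x)$ and $W(x)\ge\Theta_0$. The third is \eqref{eq:opt} divided by $h=\Theta_0/t$.
\end{proof}

\section{Mirror Descent With Cumulative Step Sizes (Group I)}\label{sec:I}

\subsection{The Deterministic Algorithm With One Functional Constraint}\label{sec:main}

Algorithm \ref{alg:main} is \cite[Algorithm 1]{Alkousa}, written in terms of the direction $p_k$ and of $S_k=(\sum_{i<k}\|p_i\|_*^2)^{1/2}$. We set $x_{k+1}=x_k$ if $S_{k+1}=0$. This convention does not affect the output, because it applies only when $p_0=0$, and then the algorithm stops after one iteration.

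\begin{algorithm}[ht]
\caption{Adaptive switching mirror descent.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\varepsilon>0$, $x_0\in Q$, and $d$, $\Theta_0$ as in \eqref{eq:V}.
\STATE $I=\emptyset$, $k=0$, $S_0=0$.
\REPEAT
\IF{$g(x_k)\le\varepsilon$}
\STATE $p_k=\nabla f(x_k)$, $I=I\cup\{k\}$ \quad (productive step)
\ELSE
\STATE $p_k=\nabla g(x_k)$ \quad (non-productive step)
\ENDIF
\STATE $S_{k+1}=\sqrt{S_k^2+\|p_k\|_*^2}$, \ $x_{k+1}=\Mirr_{x_k}(\Theta_0p_k/S_{k+1})$.
\STATE $k=k+1$.
\UNTIL{$k\ge\frac{2\Theta_0}{\varepsilon}\bigl(1+\frac1\gamma\bigr)S_k$.}
\STATE \textbf{Output:} a point $\hat x$ minimizing $f$ over $\{x_i:i\in I\}$.
\end{algorithmic}
\end{algorithm}

The following is \cite[Theorem 3.1]{Alkousa}, with a slightly better bound on the objective.

\begin{theorem}\label{thm:main}
Let $f$ be $\gamma$-quasar convex, let $g$ be convex, and let \eqref{eq:V} and \eqref{eq:Lip} hold. For every $\varepsilon>0$ and $x_0\in Q$, Algorithm \ref{alg:main} performs at most
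\begin{equation}\label{eq:count}
\left\lceil\frac{4\max\{M_f^2,M_g^2\}\,\Theta_0^2\,(1+1/\gamma)^2}{\varepsilon^2}\right\rceil
\end{equation}
iterations. On termination $I\ne\emptyset$, and
\[
f(\hat x)-f(x_*)\le\frac{\varepsilon}{1+\gamma}\le\varepsilon,\qquad g(\hat x)\le\varepsilon.
\]
\end{theorem}

\begin{proof}
Put $\delta=\gamma\varepsilon/(1+\gamma)$, so that the stopping rule reads $k\delta\ge2\Theta_0S_k$. Since $S_k\le M\sqrt k$, the rule holds once $k\ge(2\Theta_0M/\delta)^2$. This gives \eqref{eq:count}.

Let $N\ge1$ be the number of iterations, and suppose that no $k\in I$ satisfies $f(x_k)-f(x_*)\le\delta/\gamma$. By \eqref{eq:quasar}, the convexity of $g$ and $g(x_*)\le0$, every $k<N$ then satisfies
\begin{equation}\label{eq:margin}
\langle p_k,x_k-x_*\rangle\ge
\begin{cases}
\gamma\bigl(f(x_k)-f(x_*)\bigr)>\delta&\text{if }k\in I,\\
g(x_k)-g(x_*)>\varepsilon\ge\delta&\text{if }k\notin I.
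\end{cases}
\end{equation}
By Lemma \ref{lem}, the product $S_kW(x_k)$, which starts at $0$, grows by more than $\delta$ at each step. Hence
\[
N\delta<S_NW(x_N)\le2\Theta_0S_N,
\]
contrary to the stopping rule. So $I\ne\emptyset$ and $f(\hat x)-f(x_*)\le\delta/\gamma=\varepsilon/(1+\gamma)$. Finally, $g(\hat x)\le\varepsilon$ by the definition of $I$.
\end{proof}

\begin{remark}
The proof uses only \eqref{eq:quasar} and $g(x_*)\le0$ from the assumptions on $x_*\in Q$. In particular, $x_*$ need not minimize $f$ over all of $Q$.
\end{remark}

\subsection{The Modification for Many Functional Constraints}\label{sec:many}

Let $g=\max_{1\le j\le m}g_j$. On a non-productive step, \cite[Algorithm 2]{Alkousa} takes $p_k=\nabla g_{q(k)}(x_k)$ for any index $q(k)$ with $g_{q(k)}(x_k)>\varepsilon$. Otherwise it coincides with Algorithm \ref{alg:main}. We recover \cite[Theorem 3.3]{Alkousa}.

\begin{theorem}
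If each $g_j$ is convex and $\|\nabla g_j\|_*\le M_g$ on $Q$, then Theorem \ref{thm:main} holds for the modified algorithm.
\end{theorem}

\begin{proof}
Write $g_{q(k)}$ for $g$ in the second line of \eqref{eq:margin}. Nothing else changes.
\end{proof}

\subsection{The Stochastic Algorithms}

In \cite[Algorithms 3 and 4]{Alkousa}, $p_k$ is a random estimate of the subgradient used above. It is unbiased given the past, and $\|p_k\|_*\le M$ almost surely. The bound $\mathbb E[f(\hat x)]-f(x_*)\le\varepsilon$ stated in \cite[Theorems 3.5 and 3.6]{Alkousa} can fail, because one small sample may trigger the stopping rule.

Indeed, take $Q=[-1,1]$, $d(x)=x^2/2$, $\Theta_0=\sqrt2$, $f(x)=g(x)=x$, $\gamma=1$, $x_*=-1$, $x_0=0$ and $0<\varepsilon<1/2$. Let each sample equal $\varepsilon/6$ or $2-\varepsilon/6$ with probability $1/2$. If $p_0=\varepsilon/6$, the rule at $k=1$ reads $1\ge4\sqrt2/6$, which is true, and so $\hat x=0$. Thus $\mathbb E[f(\hat x)]-f(x_*)\ge1/2>\varepsilon$.

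Lemma \ref{lem} does, however, bound the expected time to reach an $\varepsilon$-solution.

\begin{theorem}
Run either stochastic algorithm without its stopping rule, and let $\tau$ be the first $k$ for which $x_k$ is an $\varepsilon$-solution. Then
\[
\mathbb E[\tau]\le\frac{4M^2\Theta_0^2}{\gamma^2\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Fix $n$ and let $T=\min\{\tau,n\}$. Lemma \ref{lem} gives, almost surely,
\[
\sum_{k<T}\langle p_k,x_k-x_*\rangle\le S_TW(x_T)\le2\Theta_0M\sqrt T.
\]
The event $\{k<T\}$ is determined before $p_k$ is drawn. On this event, the conditional expectation of the $k$-th term exceeds $\gamma\varepsilon$, as in \eqref{eq:margin} with $\delta=\gamma\varepsilon$. By Jensen's inequality, $\gamma\varepsilon\,\mathbb E[T]\le2\Theta_0M\sqrt{\mathbb E[T]}$. Solve for $\mathbb E[T]$ and let $n\to\infty$.
\end{proof}

\section{Mirror Descent With Accuracy-Dependent Step Sizes (Group II)}\label{sec:II}

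For completeness, we treat the deterministic methods of the second group, \cite[Algorithms 4.1, 4.3 and 4.5]{Alkousa}. The classical argument \cite{BDGST,Nesterov} suffices for them, and we claim no novelty here.

\begin{alg}\label{alg:II}
Choose $p_k$, $I$ and $\hat x$ as in Subsect.~\ref{sec:main} or \ref{sec:many}. Let $L_k=\|p_k\|_*$ (adaptive version) or $L_k=M$ (non-adaptive version). Put $h_k=\gamma\varepsilon/L_k^2$ and $x_{k+1}=\Mirr_{x_k}(h_kp_k)$. Stop when
\[
\sum_{i<k}\frac1{L_i^2}\ge C:=\frac{2\Theta_0^2}{\gamma^2\varepsilon^2}\Bigl(1+\frac1\gamma\Bigr)^2.
\]
An iteration with $L_k=0$ makes no move and contributes $+\infty$ to this sum.
\end{alg}

The next statement combines \cite[Theorems 4.2, 4.4 and 4.6]{Alkousa}.

\begin{theorem}
Algorithm \ref{alg:II} performs at most $\lceil CM^2\rceil$ iterations. On termination $I\ne\emptyset$, and $\hat x$ is an $\varepsilon$-solution of \eqref{eq:problem}.
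\end{theorem}

\begin{proof}
The count follows from $L_k\le M$. If the second assertion fails, then \eqref{eq:margin} holds with $\delta=\gamma\varepsilon$ at every iteration, and in particular $L_k>0$. With $r=\|x_{k+1}-x_k\|$, inequalities \eqref{eq:opt} and \eqref{eq:V} give
\[
V(x_*,x_k)-V(x_*,x_{k+1})>h_k\delta-h_kL_kr+\frac{r^2}2\ge h_k\delta-\frac{h_k^2L_k^2}2=\frac{\delta^2}{2L_k^2}.
\]
Summing, we get $\Theta_0^2>\delta^2C/2=\Theta_0^2(1+1/\gamma)^2$, which is impossible.
\end{proof}

\section{Conclusions}

We proved the main theorem of \cite{Alkousa}, for all $\varepsilon>0$ and with its original iteration bound, by following the product $S_kW(x_k)$. This product never exceeds $2\Theta_0S_k$, and it grows by more than $\delta$ per step until an approximate solution is met. The stopping rule compares exactly these two quantities. The same lemma covers many constraints and bounds the expected time to reach an $\varepsilon$-solution with stochastic subgradients. We have not addressed the design of a valid adaptive stopping rule in the stochastic case, nor the stochastic method of the second group.

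\end{document}
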